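# Coresets for Weighted Facilities of Bounded Ratio and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coresets for $k$ unweighted facilities have size nearly linear in $k$, whereas arbitrary multiplicative weights on the facilities force exponential size. We ask what happens in between, when the largest weight is at most $\rho$ times the smallest. For sums of distances, fixed $\varepsilon$, and $\rho$ polynomial in $k$, we show that the optimal size is $\min_{s\in\mathbb N}\rho^{1/s}k^{(s+1)/2}$, up to polylogarithmic factors. For larger $\rho$ we find the asymptotics of its logarithm, and conclude that the size is exponential in $k$ exactly when the weights have $\Omega(k^2)$ bits. The same phenomenon occurs for linear facilities. For $n$ points in $\{0,\dots,\Delta\}^d$ and $k$ flats of fixed dimension $j$, we construct coresets of size $\mathrm{poly}(k,d,1/\varepsilon,\log n)\cdot\exp\sqrt{2j\ln(2k)\ln\Delta}$, and prove that the constant $2j$ is optimal. Earlier bounds were exponential in $k$, even for lines.

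## 1 Introduction

A *coreset* is a small weighted subset of the input on which every candidate solution has roughly its true cost. Feldman, Fiat and Sharir [5] introduced coresets for *weighted facilities*, where each facility multiplies distances by its own factor, and used them to fit $k$ lines to a point set. Their coresets have size exponential in $k$, and Har-Peled [9] showed that this cannot be avoided. With equal weights, nearly linear size suffices [3].

A facility weight typically represents a price or an inverse speed, and such quantities have a limited range. This suggests our question: *how does the optimal coreset size depend on the ratio between the largest and the smallest weight?*

**Facilities of bounded ratio.** Throughout, $k\ge2$, $\rho\ge1$, $0<\varepsilon\le1/2$, and $z=1$ (median) or $z=2$ (mean). Let $P\subset\mathbb R^d$ be a set of $n$ points with positive weights $w$. For a function $g$ and a weighted set $Q$, write $g(Q)=\sum_{q\in Q}w(q)g(q)$. A set $C\subset\mathbb R^d$ of facilities with positive weights $W$ defines the cost function
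$$f_C(p)=\min_{c\in C}\big(W(c)\,\|p-c\|\big)^z .$$
A subset $\mathcal S\subseteq P$, with positive weights of its own, is a *$(k,\rho,\varepsilon)$-coreset* if $|f_C(\mathcal S)-f_C(P)|\le\varepsilon f_C(P)$ whenever $|C|\le k$ and $\max W\le\rho\min W$. Let $N(k,\rho,\varepsilon)$ be the least size that suffices for every $P$, in every dimension. Put
$$\Psi=\Psi(k,\rho)=\min_{s=1,2,\dots}\rho^{z/s}k^{(s+1)/2}\ \le\ k\exp\sqrt{2z\ln k\ln\rho}.$$
Comparing consecutive terms shows that the minimum is attained when
$$k^{s(s-1)/2}\le\rho^z\le k^{s(s+1)/2}.\tag{1.1}$$

**Results.** We write $a\ll b$ for $a=o(b)$. In asymptotic statements $\varepsilon$ is fixed.

**C1** *Moderate ratios* (Theorems 2.4 and 2.7). For $s$ as in (1.1) and an absolute constant $c$,
$$\Psi/(cs)^s\ \le\ N(k,\rho,\varepsilon)\ \le\ \Psi\cdot\big(\varepsilon^{-1}\log(k\rho)\big)^{O(1)}.$$
For $\rho=k^{O(1)}$ this determines $N$ up to polylogarithmic factors. For medians, the ratios $1,k,k^3,k^6,k^{10}$ give the sizes $k,k^2,k^3,k^4,k^5$. At the price of a factor $d\,\mathrm{polylog}\,n$ in the size, the coreset can be computed in time near-linear in $ndk$.

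**C2** *Large ratios* (Theorem 3.3). Put $L=z\ln\rho$. If $\ln k\ll L\ll k^2$, then
$$\ln N(k,\rho,\varepsilon)=(1+o(1))\sqrt{L\ln(k^2/L)}.$$
Moreover, $N=2^{\Omega(k)}$ if and only if $\log\rho=\Omega(k^2)$. Here the lower bounds hold for points on a line.

**C3** *Lines and flats* (Theorem 4.3). For $P\subseteq\{0,\dots,\Delta\}^d$ and fixed $j$, we construct in polynomial time a coreset for all sets of $k$ flats of dimension at most $j$, of size
$$O\Big(\varepsilon^{-2}d^2k^{j+2}\log^3n\cdot\exp\sqrt{2jz\ln(2k)\ln\Delta}\Big).$$
The constant $2jz$ cannot be lowered. For $\Delta=n^{O(1)}$ the size is $n^{o(1)}$ whenever $k$ and $d$ are $n^{o(1)}$.

We do not optimize the dependence on $\varepsilon$.

**Related Work.**

**C1–C2** The coresets of [5, 9] are for points on a line. Feldman and Schulman [7] removed this restriction, with size still exponential in $k$. For bounded ratio, $f_C$ is within a factor $\rho^z$ of a multiple of the unweighted cost, so sensitivity sampling [6, 10] gives size roughly $dk^2\rho^z/\varepsilon^2$. Coresets for semi-spherical Gaussian mixtures [12] likewise depend polynomially on the eigenvalue ratio. We know of no earlier bound that is both subexponential in $k$ and subpolynomial in $\rho$. For $\rho=1$ the optimal size is known up to logarithmic factors; see [14].

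**C3** Varadarajan and Xiao [16, 17] gave coresets for $k$ lines and, building on Edwards and Varadarajan [4], for $k$ flats and integer inputs. Tukan et al. [15] give the bound $(8j^3\log(d\Delta))^{O(jk)}\log n$. These bounds are better than ours for constant $k$, but they exceed $n$ already for some $k=O(\log n)$.

**Why triangular numbers?** Take $z=1$ and a hierarchy of clusters with $s$ levels and branching about $k$. To make one bottom cluster dominate the cost, an adversary silences the siblings of its ancestors with light facilities. The siblings $i$ levels up contain about $k^i$ bottom clusters, so the weights must drop by a further factor $k^i$ at that level. The total ratio is $k\cdot k^2\cdots k^s$. Once a cluster dominates, the coreset must keep about $k$ of its points, giving $k^{s+1}$ in all. Our upper bound shows that this strategy is essentially optimal.

Sections 2, 3 and 4 prove C1, C2 and C3, respectively.

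## 2 Coresets for Moderate Ratios

### 2.1 Sampling and normalized queries

We use sensitivity sampling [6, 10] in the following form. Given $h:P\to(0,\infty)$ with $H=h(P)$, an *$h$-sample* of size $m$ consists of $m$ independent draws. Each draw picks $p$ with probability $w(p)h(p)/H$ and gives it weight $H/(mh(p))$. Enlarging $h$ if needed, we assume $H\ge2$.

**Lemma 2.1.** *Let $\mathcal G$ be a family of functions on $P$ with $0\le g\le h$ and $g(P)\le1$. Suppose that $g$ is specified by $M$ real parameters, and that each condition $g(p)>y$ is a Boolean combination of $O(k)$ polynomial inequalities of bounded degree in them. Then, with probability at least $0.9$, an $h$-sample $\mathcal S$ of size $O(\varepsilon^{-2}M\log k\cdot H\log H)$ satisfies $|g(\mathcal S)-g(P)|\le\varepsilon$ for all $g\in\mathcal G$.*

*Proof.* The $[0,1]$-valued functions $g/h$ have pseudo-dimension $D=O(M\log k)$ by [8]. By [11], for such a class and $\nu\le1/2$, with probability $0.9$ a sample of size $O(\varepsilon^{-2}\nu^{-1}D\log(1/\nu))$ makes all empirical means $\hat E$ and true means $E$ satisfy $|\hat E-E|\le\frac\varepsilon4(\nu+E+\hat E)$. Take $\nu=1/H$, and note that $E=g(P)/H\le\nu$ and $\hat E=g(\mathcal S)/H$. □

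The *cost* of a pair $(Q,A)$ is $\sum_{q\in Q}w(q)\operatorname{dist}(q,A)^z$, and $\operatorname{opt}(Q)$ is its minimum over sets $A$ of at most $k$ points. We may assume $n>k$ and scale $P$ so that $\operatorname{opt}(P)\ge1$.

A *query* is a function $f=f_C$, with $|C|\le k$ and ratio at most $\rho$, whose weights have been multiplied by a common factor so that $f(P)=1$. Its smallest weight is at most $1$, and therefore
$$f^{1/z}\text{ is }\rho\text{-Lipschitz}.\tag{2.1}$$
If $f(p)>0$, every facility has $W(c)\ge f(p)^{1/z}/\|p-c\|$. Hence, if $c$ serves $q$,
$$f(q)\ge f(p)\big(\|q-c\|/\|p-c\|\big)^z.\tag{2.2}$$
Let $B(p,r)$ denote the closed ball of radius $r$ about $p$. The next lemma says that a point can be expensive only if its neighborhood is easy to cluster *without* weights.

**Lemma 2.2.** *If $f$ is a query and $Q\subseteq P\cap B(p,r)$, then $f(p)\operatorname{opt}(Q)\le(2r)^z$.*

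*Proof.* Assume $f(p),r>0$. For $c\in C$, let $c'=c$ if $\|p-c\|\le2r$, and $c'=p$ otherwise. For $q\in Q$ we have $\|q-c\|/\|p-c\|\ge\|q-c'\|/(2r)$; in the second case, $1/2$ separates the two sides. Summing (2.2) gives $1\ge f(Q)\ge f(p)\operatorname{opt}(Q)/(2r)^z$. □

### 2.2 The construction

Fix $s$ as in (1.1), and put
$$T=\Psi/k=\rho^{z/s}k^{(s-1)/2},\qquad\delta_i=k^{i(i-1)/2}/T^i,\qquad\ell=\lceil\log_2n\rceil.$$
Then
$$\delta_0=1,\qquad k^{i-1}\delta_{i-1}=T\delta_i,\qquad\delta_s=\rho^{-z},\qquad k^{s-1}\le T.\tag{2.3}$$

The subroutine CLUSTER$(Q)$ returns at most $k$ centers of cost at most $\alpha\operatorname{opt}(Q)$, where $\alpha=O(\log k)$. The seeding of [1] attains such a ratio in expectation, in $O(|Q|dk)$ time. Taking the best of $O(\log(ns))$ runs makes all our calls succeed with probability $0.9$, and we assume that they do. Let $A_P=$ CLUSTER$(P)$, and scale $P$ so that $(P,A_P)$ has cost $\alpha$. This ensures $\operatorname{opt}(P)\ge1$.

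A *cluster* $(X,a)$ of a pair $(Q,A)$ consists of a center $a\in A$ and the set $X$ of points of $Q$ nearest to it. Ties are broken arbitrarily, and empty clusters are ignored.

**Algorithm** PARTITION$(P,k,\rho)$
**Input:** A weighted set $P\subset\mathbb R^d$, scaled as above.
**Output:** A set $P_0$ with a function $h$ on it, and a family $\mathcal X$ of clusters that partition $P\setminus P_0$.

```
1  U ← P;  P_0 ← ∅;  𝒳 ← ∅
2  for t ← 0 to ℓ−1
3    do h(p) ← 2^(−t)/w(p) for every p ∈ U
4       Z_0 ← {(U, A_P)};  U ← ∅
5       for i ← 1 to s−1
6         do Z_i ← ∅
7            for each cluster (X, a) of a pair in Z_(i−1)
8              do move to P_0 every p ∈ X with ‖p−a‖^z > δ_i h(p)/32
9                 sort the rest of X as p_1,…,p_m by nondecreasing h
10                by binary search, find r ∈ {0,…,m} such that
                    CLUSTER({p_1,…,p_r}) returned centers A of cost ≤ αδ_i,
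                    and either r = m or the call for r+1 gave cost > αδ_i
11                add ({p_1,…,p_r}, A) to Z_i;  add p_(r+1),…,p_m to U
12      add all clusters of the pairs in Z_(s−1) to 𝒳
13 h(p) ← 2^(−ℓ)/w(p) for every p ∈ U;  move U to P_0
14 return (P_0, h, 𝒳)
```

Line 10 needs no monotonicity, since it only seeks an accepted index that is last or is followed by a rejected one.

**Lemma 2.3.** *(i) Every query satisfies $f\le h$ on $P_0$.*

*(ii) $h(P_0)\le32\alpha s\ell T+1$.*

*(iii) $|\mathcal X|\le\ell kT$, and $\sum_{(X,a)\in\mathcal X}\sum_{p\in X}w(p)(\rho\|p-a\|)^z\le\alpha\ell T$.*

*Proof.* (i) It suffices to show that $w(p)f(p)\le2^{-t}$ for all $p\in U$ after $t$ rounds. For $t=0$ this follows from $f(P)=1$. Suppose that Line 11 returns $p$ to $U$, and let $Q=\{p_1,\dots,p_{r+1}\}$. Then $\operatorname{opt}(Q)>\delta_i$. By Lines 8 and 9, both $p$ and all of $Q$ lie within distance $(\delta_ih(p)/32)^{1/z}$ of $a$. Lemma 2.2, with twice this radius, gives $f(p)\le4^zh(p)/32\le h(p)/2$, as required.

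(ii) In each round, $Z_{i-1}$ has at most $k^{i-1}$ pairs, each of cost at most $\alpha\delta_{i-1}$. By (2.3) their total cost is at most $\alpha T\delta_i$. The points moved by Line 8 at level $i$ therefore add at most $32\alpha T$ to $h(P_0)$. Line 13 adds at most $1$.

(iii) Each round produces at most $k^s\le kT$ clusters, of total cost at most $\alpha T\delta_s=\alpha T\rho^{-z}$. □

**Theorem 2.4.** *With probability at least $1/2$, a $(k,\rho,\varepsilon)$-coreset of size $\Psi d\,\varepsilon^{-z-2}\log^{O(1)}(nk\rho/\varepsilon)$ can be computed in time $ndk\log^{O(1)}(nk\rho)$.*

*Proof.* Run PARTITION. For $(X,a)\in\mathcal X$ and $p\in X$, let $u(p)=(\rho\|p-a\|)^z$ and $\bar u_X=u(X)/w(X)$, where $w(X)$ is the total weight of $X$. Extend $h$ by
$$h(p)=2\varepsilon^{-z}\bar u_X+2u(p)+\frac1k\Big(\frac1{w(X)}+\frac{u(p)}{u(X)}\Big),$$
reading $0/0$ as $0$. By Lemma 2.3, $H=h(P)=O(\varepsilon^{-z}\alpha s\ell T)$. Return an $h$-sample $\mathcal S$ of size $m=\Theta(\varepsilon^{-2}dk\log k\cdot H\log H)$, or $P$ itself if $m\ge n$. The size and time bounds follow.

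As in [3], we treat near and far clusters separately. Call $(X,a)$ *far* for a query $f$ if $f(a)>\varepsilon^{-z}\bar u_X$. Let $g$ be $0$ on the far clusters and equal to $f$ elsewhere. On a cluster that is not far, (2.1) gives $f(p)\le2f(a)+2u(p)\le h(p)$. Thus $g\le h$ on all of $P$. Lemma 2.1, with $M=k(d+1)$, yields $|g(\mathcal S)-g(P)|\le\varepsilon$ for all queries.

One draw adds at most $(kH/m)\,w(X)$ to the weight of $\mathcal S\cap X$, and at most $(kH/m)\,u(X)$ to $u(\mathcal S\cap X)$. Also $|\mathcal X|\le kH$. By the Chernoff bound, with probability $0.9$ every cluster satisfies
$$w(\mathcal S\cap X)=(1\pm\varepsilon)w(X),\qquad u(\mathcal S\cap X)\le2u(X).$$
For $Y=X$ and for $Y=\mathcal S\cap X$, Minkowski's inequality and (2.1) give
$$\big|f(Y)^{1/z}-(w(Y)f(a))^{1/z}\big|\le u(Y)^{1/z}.$$
If $X$ is far, then $u(X)\le\varepsilon^zw(X)f(a)$, so both $f(X)$ and $f(\mathcal S\cap X)$ equal $(1\pm O(\varepsilon))w(X)f(a)$. The far clusters therefore contribute a total error of $O(\varepsilon)f(P)$. Rescaling $\varepsilon$ completes the proof. □

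The dependence on $n$ and $d$ is removed by the iterative size reduction of [2].

**Lemma 2.5.** *Fix $k$, $\rho$ and $K\ge2$. Suppose that, for all $n\ge 2$, $d$ and $\varepsilon$, every weighted set of $n$ points in $\mathbb R^d$ has a $(k,\rho,\varepsilon)$-coreset of size $Kd(\varepsilon^{-1}\log n)^{O(1)}$. Then $N(k,\rho,\varepsilon)\le K(\varepsilon^{-1}\log K)^{O(1)}$.*

*Proof.* By [13], there is a map from $\mathbb R^d$ into dimension $O(\varepsilon^{-2}\log n)$ that preserves $\|p-c\|$ within a factor $1+\varepsilon$ for all $p\in P$ and $c\in\mathbb R^d$. Mapping the facilities and keeping their weights, we get coresets of size at most $K(\varepsilon^{-1}\log n)^\gamma$ for a constant $\gamma$. So a set of $n$ points can be halved with error $\varepsilon_n=(2K/n)^{1/\gamma}\log n$.

Repeat this while the current size $n$ exceeds a large constant $\gamma'$ and $\varepsilon_n\le\varepsilon/\gamma'$. The errors grow at least geometrically, so their compounded effect is at most $\varepsilon$. At the end, either $n\le\gamma'$ or $n\le2K(\gamma'\varepsilon^{-1}\log n)^\gamma$, which implies the bound. □

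### 2.3 The matching lower bound

**Lemma 2.6.** *Let $s\ge1$ and $b\ge b'\ge1$ be integers with $(s+1)b\le k$ and $(64sb')^s\,b^{s(s-1)/2}\le\rho^z$. Then $N(k,\rho,1/2)>b^sb'$.*

*Proof.* Put $n_i=b'b^{s-i}$ for $1\le i\le s$. Define $r_1=1$ and $(r_i/r_{i+1})^z=64sn_i$. Then $r_{i+1}\le r_i/8$ and $r_1/r_{s+1}\le\rho$.

Build a tree in $\mathbb R^{2b}$ whose root is the origin. The children of a node $x$ of depth $i-1$ are points $x+r_ie$, for distinct standard unit vectors $e$. There are $b$ of them if $i<s$, $b'$ if $i=s$, and $2b$ if $i=s+1$. Let $P$ be the set of leaves, with unit weights. The children of a node of depth $s$ form a *bunch*. A node of depth $i-1$ has $n_i$ bunches below it, and the leaves below a node of depth $i$ are within distance $2r_{i+1}$ of it.

For a node $y$ of depth $s$, define facilities $C_y$ as follows. Take $y$ with weight $1/r_{s+1}$. For $1\le i\le s$, take the siblings of the depth-$i$ node on the path to $y$, with weight $1/r_i$. These siblings are at distance at least $\sqrt2r_i-2r_{i+1}\ge r_i$ from the bunch of $y$, so each point of that bunch costs exactly $1$. At most $n_i$ bunches branch off the path at depth $i$, and each of their points costs at most $(2r_{i+1}/r_i)^z\le1/(16sn_i)$. Hence
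$$\sum_{\text{other bunches }X}\ \max_{p\in X}f_{C_y}(p)\le1/16.\tag{2.4}$$

Let $\mathcal S$ be a $(k,\rho,1/2)$-coreset. Testing with each $C_y$ shows that $\mathcal S$ has weight at most $\frac32\cdot\frac{17}{16}\cdot2b<4b$ in every bunch. Suppose that it has at most $b$ points in the bunch of $y$. Add these points to $C_y$, with weight $1/r_{s+1}$. The resulting set $C$ has at most $(s+1)b$ facilities and ratio at most $\rho$. At least $b$ points of the bunch still cost $1$, so $f_C(P)\ge b$. But (2.4) gives $f_C(\mathcal S)\le b/4$, a contradiction. Thus $|\mathcal S|>bn_1=b^sb'$. □

**Theorem 2.7.** *For $s$ as in (1.1) and an absolute constant $c$,*
$$\Psi/(cs)^s\le N(k,\rho,\varepsilon)\le\Psi\cdot(\varepsilon^{-1}\log(k\rho))^{O(1)}.$$

*Proof.* The upper bound follows from Theorem 2.4 and Lemma 2.5, since $\Psi\le k\rho^2$.

For the lower bound, write $\Psi=\beta k^s$, where $\beta=\rho^{z/s}k^{-(s-1)/2}\in[1,k]$. Let $b=\lfloor k/(2^{14}s)\rfloor$. If $b=0$, then $\Psi\le(2^{14}s)^{s+1}\le(cs)^s$ and there is nothing to prove. So assume $b\ge1$.

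If $s\ge2$, take $b'=\min\{b,\lfloor\beta\rfloor\}$. Since $64s\le2^{7(s-1)}$, Lemma 2.6 applies and gives $N\ge\Psi/(2^{15}s)^{s+1}$. If $s=1$ and $\beta\ge64$, take $b'=\min\{b,\lfloor\beta/64\rfloor\}$, which gives $N=\Omega(\Psi)$. In the remaining case $\Psi\le64k$, and $N>k$ because no point can be dropped from a set of $k+1$ points. □

## 3 Coresets for Large Ratios

When $s$ is a power of $k$, the factor $(cs)^s$ matters. The lower bound divides the facilities among the $s$ levels, while PARTITION allows $k$ at every level. We now show that the division is unavoidable. The argument proves existence only.

**Lemma 3.1.** *Let $1\le s\le k$ be any integer, $b=k/s$, and $\Lambda=\max\{b^s,\rho^{z/s}b^{(s-1)/2}\}$. Then*
$$N(k,\rho,\varepsilon)\le2^{O(s)}\Lambda\cdot(\varepsilon^{-1}k\log2\rho)^{O(1)}.$$

*Proof.* Scale so that $\operatorname{opt}(P)=1$. For each $p\in P$ choose a query $f_p$ with $f_p(p)\ge\frac12\sup_ff(p)$, and write $h(p)=f_p(p)=\eta(p)^z$. Every query is at most $2h$ on $P$. By Lemmas 2.1 and 2.5, it suffices to show that $h(P)\le2^{O(s)}\Lambda k^2\log2\rho$.

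*Step 1: reduction to one scale.* Let $A$ be optimal centers for $P$, and let $\theta(p)=\operatorname{dist}(p,A)/\eta(p)$. The points with $\theta(p)>1$ contribute at most $1$ to $h(P)$. Group the others by their nearest center $a\in A$ and by the least integer power of two $\theta_0\ge\max\{\theta(p),1/(8\rho)\}$. This gives $O(k\log2\rho)$ groups. Let $G$ be one of them, and let $p$ maximize $\eta$ on $G$. Then $G\subseteq B(p,2\theta_0\eta(p))$.

If $\theta_0<1/(4\rho)$, then (2.1) gives $f_p^{1/z}\ge\eta(p)/2$ on $G$, so $h(G)\le2^z$.

Otherwise $\theta>\theta_0/2$ on $G$, and Lemma 2.2 gives $\operatorname{opt}(G)\le(4\theta_0)^z$. Let $A'$ be optimal centers for $G$, and divide space into the rings $2^i<\|x-a\|\le2^{i+1}$. Mark each ring that contains a point of $A'$, together with its two neighbors. A point $q\in G$ in an unmarked ring satisfies
$$\operatorname{dist}(q,A')\ge\|q-a\|/2\ge\theta_0\eta(q)/4,$$
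so such points contribute at most $16^z$ to $h(G)$. At most $3k$ rings are marked. If $Q$ is the part of $G$ in one ring and $\eta_0=\max_Q\eta$, then
$$\eta\ge\eta_0/4\ \text{ on }Q,\qquad\operatorname{diam}Q\le2\eta_0 .$$
It remains to prove $h(Q)\le2^{O(s)}\Lambda$ for such a set $Q$.

*Step 2: dividing the facilities among levels.* For $0\le i<s$ put $\lambda_i=16(\Lambda/b^i)^{1/z}\ge16$. Let $r_0=2\eta_0$ and $r_{i+1}=r_i/\lambda_i$. As $\prod\lambda_i\ge16\rho$, we have $\rho r_s\le\eta_0/8$.

For $p\in Q$, let $k_i(p)$ count the facilities of $f_p$ whose distance from $p$ lies in $(r_{i+1}/2,\,2r_i]$. No facility is counted more than twice. Thus the positive integers $m_i=\lceil(k_i(p)+1)/b\rceil$ have sum at most $4s$. There are at most $2^{4s}$ such vectors $(m_i)$, and each has product at most $4^s$. Fix one vector that occurs, let $Q'$ be the set of points of $Q$ that have it, and put
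$$M_i=\max_{p\in Q'}h\big(Q'\cap B(p,r_i)\big).$$
We have $M_0=h(Q')$. By (2.1), $f_p^{1/z}\ge\eta_0/8$ on $B(p,r_s)$, so $M_s\le8^z$. We claim that
$$M_i\le m_ib\,M_{i+1}+(16\lambda_i)^z.\tag{3.1}$$

Let $p\in Q'$ and $q\in Q'\cap B(p,r_i)$, and let $c$ serve $q$ in $f_p$. If $\|p-c\|>2r_i$ or $\|q-c\|>r_{i+1}/2$, then (2.2) gives $f_p(q)^{1/z}\ge\eta(p)/(4\lambda_i)\ge\eta(q)/(16\lambda_i)$. Since $f_p(P)=1$, these points contribute at most $(16\lambda_i)^z$.

Every other $q$ lies in $B(p,r_{i+1})$, or within $r_{i+1}/2$ of one of the $k_i(p)$ counted facilities. The points of $Q'$ that are this close to one facility lie within $r_{i+1}$ of any one of them. So the other points contribute at most $(k_i(p)+1)M_{i+1}$, proving (3.1).

Unrolling (3.1) gives $M_0\le4^s\big(8^zb^s+\sum_ib^i(16\lambda_i)^z\big)=O(4^ss\Lambda)$. Now sum over the vectors. □

For the lower bound we use a product of Cantor-like sets, which will also serve in Section 4. A *weighted hyperplane* in $\mathbb R^j$ is a function $x\mapsto|x_\iota-y|/r$, where $\iota$ is a coordinate and $r>0$. For $j=1$ this is a point facility of weight $1/r$.

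**Lemma 3.2.** *Let $j,m\ge1$ and $b\ge2$ be integers, let $t=jm$, and suppose that*
$$tb\le k,\qquad(32tb)^m\,b^{\,jm(m+1)/(2z)}\le\Delta.\tag{3.2}$$
*There is a set $P$ of $b^t$ integer points in $[0,\Delta]^j$, with unit weights, such that every $\frac12$-coreset for $k$ weighted hyperplanes with $1\le r\le\Delta$ contains all of $P$.*

*Proof.* For $1\le i\le t$, let $\iota(i)\in\{1,\dots,j\}$ be congruent to $i$ modulo $j$, and let $D_i=\lceil16tb\cdot b^{(t-i+1)/z}\rceil$. Put $r_i=1$ for $i>t-j$, and $r_i=D_ir_{i+j}$ otherwise. Define
$$P=\Big\{\sum_{i=1}^tv_ir_ie_{\iota(i)}\ :\ v\in\{0,\dots,b-1\}^t\Big\}.$$
All coordinates are at most $br_1$, which is at most $\Delta$ by (3.2). The digits after the $i$th contribute between $0$ and $br_i/D_i$ to coordinate $\iota(i)$.

Fix $p\in P$ with digits $v$. For each $i$ and each digit $v'\ne v_i$, take the weighted hyperplane $|x_{\iota(i)}-y|/r_i$, where
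$$y=v'r_i+\sum_{l<i,\ \iota(l)=\iota(i)}v_lr_l .$$
Let $f_p$ be the $z$th power of the minimum of these at most $k$ functions. Each of them is at least $1-b/D_i\ge1/2$ at $p$, so $f_p(p)\ge2^{-z}$. Fewer than $b^{t-i+1}$ points first differ from $p$ in digit $i$, and each of them costs at most $(b/D_i)^z\le(16t)^{-z}b^{-(t-i+1)}$. Therefore
$$f_p(P\setminus\{p\})\le16^{-z}\le f_p(p)/8 .$$
In a $\frac12$-coreset $\mathcal S$, testing with $f_q$ shows that each point $q$ has weight at most $\frac32\cdot\frac98<2$. If $p\notin\mathcal S$, then $f_p(\mathcal S)\le f_p(p)/4<f_p(P)/2$, a contradiction. □

**Theorem 3.3.** *Fix $\varepsilon$, let $k\to\infty$, and put $L=z\ln\rho$.*

*(i) If $\ln k\ll L\ll k^2$, then $\ln N(k,\rho,\varepsilon)=(1+o(1))\sqrt{L\ln(k^2/L)}$.*

*(ii) $N(k,\rho,\varepsilon)=2^{\Omega(k)}$ if and only if $L=\Omega(k^2)$.*

*Proof.* (i) Put $\kappa=\ln(k^2/L)$ and $s=\lceil2\sqrt{L/\kappa}\rceil$. Both tend to infinity, and $\ln(k/s)\sim\kappa/2$. In Lemma 3.1, both terms defining $\Lambda$ then have logarithm $(1+o(1))\sqrt{L\kappa}$. The other factors are negligible, because $s\ll\sqrt{L\kappa}$ and $\ln k\ll\sqrt{L\kappa}$. (For the latter, either $L>k$ or $\kappa\ge\ln k$.)

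For the lower bound, fix $0<\xi<1$ and use Lemma 3.2 with $j=1$, $\Delta=\rho$, $m=\lfloor\xi s\rfloor$ and $b=\lfloor k/m\rfloor$. Then $\ln b\sim\kappa/2$. The left side of the second condition in (3.2) has logarithm $(\xi^2+o(1))L/z$, so the condition holds eventually. We get $\ln N\ge m\ln b=(\xi+o(1))\sqrt{L\kappa}$. Let $\xi\to1$.

(ii) If $L\ll k^2$ along a subsequence, apply (i) to $\max\{L,k\}$. Monotonicity in $\rho$ gives $\ln N=o(k)$ along that subsequence. If $L=\Omega(k^2)$, then (3.2) holds with $j=1$, $b=2$ and some $m=\Omega(k)$. □

## 4 Coresets for Lines and Flats

In this section $j\ge1$ is a constant, $\Delta\ge2$, and $P\subseteq\{0,\dots,\Delta\}^d$ has unit weights. For a set $Y$ of at most $k$ flats of dimension at most $j$, let $f_Y(p)=\operatorname{dist}(p,Y)^z$. An *$\varepsilon$-coreset for flats* preserves every $f_Y(P)$ within a factor $1\pm\varepsilon$.

As observed in [5], a line acts on collinear points as a weighted point facility. Its weight is the sine of an angle, so the ratio is unbounded. We use the grid instead to limit the range of scales. The next lemma follows the scheme of nested subsets in [7], with volume in place of radius and with a shrinking factor that depends on the level.

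For an integer $s\ge1$, put
$$\Lambda=(2k)^{j+(s-1)/2}\,(j!\,\Delta^j)^{z/s}.$$

**Lemma 4.1.** *Given a multiset $Q$ in $\{0,\dots,\Delta\}^j$, one can find in time polynomial in $|Q|$, $s$ and $\log\Delta$ a point $p\in Q$ with the following property. If $f=\min_{l\le k}g_l^z$, where each $g_l$ is the Euclidean norm of an affine map, then $f(p)\le O(\Lambda)f(Q)/|Q|$.*

*Proof.* For a simplex $\sigma$ with affinely independent integer vertices $v_0,\dots,v_r$, let $\nu(\sigma)$ be the number of integer points of the form $\sum t_i(v_i-v_0)$ with $0\le t_i<1$. This is the usual lattice-normalized volume, and it equals the gcd of the maximal minors of the edge vectors. Thus $1\le\nu\le j!\Delta^j$. It does not decrease when a vertex is added, and it is proportional to Euclidean volume among simplices spanning the same flat.

Let $V(X)$ be the largest $\nu(\sigma)$ with vertices in $X$. It is attained by a simplex spanning the affine hull of $X$, which we call *maximal*. Let $K(\sigma)$ be the set of affine combinations of the vertices of $\sigma$ with coefficients in $[-1,1]$. Cramer's rule and expansion of a determinant give:

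(a) If $\sigma\subseteq X$ spans the affine hull of $X$, the barycentric coordinates of the points of $X$ are at most $V(X)/\nu(\sigma)$ in absolute value. In particular, $X\subseteq K(\sigma)$ when $\sigma$ is maximal.

(b) If $\sigma\subseteq X\subseteq K(\sigma)$, then $V(X)\le(j+1)!\,\nu(\sigma)$.

Put $Q_0=Q$ and $\lambda_i=(\Lambda/(2k)^i)^{1/z}$. In step $i$, try all simplices $\sigma$ with vertices in $Q_i$. Look for one such that $X=Q_i\cap K(\sigma)$ has at least $|Q_i|/(2k)$ points, and
$$\dim X<\dim Q_i\qquad\text{or}\qquad V(X)<V(Q_i)/\lambda_i .$$
If there is one, put $Q_{i+1}=X$. Otherwise stop and return any $p\in Q_i$.

The dimension drops at most $j$ times, and $V$ never increases. If steps $0,\dots,s+j-1$ all succeeded, at least $s$ of them would satisfy the second alternative. As the $\lambda_i$ decrease, this would give $V(Q)>\lambda_j\cdots\lambda_{j+s-1}=j!\Delta^j$, which is impossible. So the process stops at some $i<s+j$.

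Given $f$, put $\tau^z=2f(Q_i)/|Q_i|$. By Markov's inequality, some $g_l$ is at most $\tau$ on a multiset $Z\subseteq Q_i$ of at least $|Q_i|/(2k)$ points. Let $\sigma$ be maximal for $Z$. Then $X=Q_i\cap K(\sigma)$ contains $Z$, yet $\sigma$ was rejected. Hence $\sigma$ spans the affine hull of $Q_i$, and (b) gives $V(Q_i)\le(j+1)!\,\lambda_i\nu(\sigma)$. By (a) and the triangle inequality, $g_l(p)=O(\lambda_i\tau)$. Finally,
$$\lambda_i^z\tau^z\le2\lambda_i^z(2k)^if(Q)/|Q|=2\Lambda f(Q)/|Q|.\qquad\square$$

**Lemma 4.2.** *Given a nonempty $Q\subseteq P$, one can find in polynomial time a point $p\in Q$ such that $f_Y(p)\le O((k+d)\Lambda)f_Y(Q)/|Q|$ for every $Y$.*

*Proof.* Let $m=\lceil|Q|/(2k)\rceil$. Among the flats spanned by at most $j+1$ points of $Q$, choose $F$ to minimize the distance $r$ to its $m$th nearest point of $Q$. Let $Q_F$ consist of its $m$ nearest points.

Fix $f=f_Y$ and put $\tau^z=2f(Q)/|Q|$. Some flat of $Y$ is within $\tau$ of $m$ points of $Q$. Project these points orthogonally onto it, and among the projections take a simplex of largest volume in their affine hull. Every projection is an affine combination of its vertices with coefficients in $[-1,1]$. So the original points corresponding to the vertices span a flat within $(j+2)\tau$ of all $m$ points. Thus $r\le(j+2)\tau$.

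We project $Q_F$ onto $F$ obliquely, to retain integer coordinates. Take a matrix whose columns are a basis for the directions of $F$, and a set $I$ of $\dim F$ rows with largest absolute determinant. Change the basis so that these rows form the identity. By Cramer's rule all entries now lie in $[-1,1]$, so the matrix has norm at most $\sqrt{jd}$. For $q\in Q_F$, let $q'$ be the point of $F$ with $q'_I=q_I$. Comparing $q'$ with the orthogonal projection of $q$ gives
$$\|q-q'\|\le(1+\sqrt{jd})\,r=O(\sqrt d\,\tau).$$
The point $q'$ is an affine function of the integer vector $q_I$, so its distance to any flat is the norm of an affine function of $q_I$. Apply Lemma 4.1 to the multiset $\{q_I:q\in Q_F\}$, padded with zero coordinates if $|I|<j$. It yields $p\in Q_F$, independent of $Y$, with
$$f(p')\le\frac{O(\Lambda)}m\sum_{q\in Q_F}f(q')\le O(\Lambda)\Big(\frac{f(Q)}m+d\tau^z\Big)\le O(\Lambda)(k+d)\tau^z .$$
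Since $f(p)\le2f(p')+O(d\tau^z)$, the lemma follows. □

The coreset is obtained by peeling off points, as in [7, 16].

**Algorithm** FLATS-CORESET$(P,k,j,\varepsilon)$
**Input:** A set $P\subseteq\{0,\dots,\Delta\}^d$.
**Output:** With probability at least $0.9$, an $\varepsilon$-coreset for flats.

```
1  s ← ⌈(2jz ln Δ / ln 2k)^(1/2)⌉;  Q ← P
2  while Q ≠ ∅
3    do p ← the point of Q given by Lemma 4.2
4       h(p) ← c(k+d)Λ/|Q|       (* c is the constant in Lemma 4.2 *)
5       Q ← Q \ {p}
6  return an h-sample of the size in Lemma 2.1, or P if P is smaller
```

**Theorem 4.3.** *(i) With probability at least $0.9$, FLATS-CORESET returns in polynomial time an $\varepsilon$-coreset for flats of size*
$$O\Big(\varepsilon^{-2}d^2k^{j+2}\log^3n\cdot\exp\sqrt{2jz\ln(2k)\ln\Delta}\Big).$$
*(ii) Fix $d>j$ and $\varepsilon$, let $\Delta\to\infty$, and suppose that $\ln\ln\Delta\ll\ln k\ll\ln\Delta$. The worst-case size of a smallest $\varepsilon$-coreset for flats, over all $P\subseteq\{0,\dots,\Delta\}^d$, is*
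$$\exp\Big((1+o(1))\sqrt{2jz\ln k\ln\Delta}\Big).$$

*Proof.* (i) The choice of $s$ gives $\Lambda=O\big(k^j\exp\sqrt{2jz\ln(2k)\ln\Delta}\big)$. Sets $Y$ with $f_Y(P)=0$ are handled by any subset of $P$. For all others, Lemma 4.2 gives $f_Y/f_Y(P)\le h$ on $P$. Summing the harmonic series, $H=O((k+d)\Lambda\log n)$.

The squared distance to a flat is a polynomial of degree four in a base point and an orthonormal basis. So Lemma 2.1 applies with $M=O(dk)$. We may assume $k,H\le n$, since otherwise $P$ is returned, and the size bound follows.

(ii) The upper bound follows from (i), as $n\le(\Delta+1)^d$. For the lower bound, place the set of Lemma 3.2 in the first $j$ coordinates of $\mathbb R^d$. On this set, $|x_\iota-y|/r$ with $r\ge1$ is the distance to the $j$-flat
$$\big\{x:\ (x_\iota-y)/r+\sqrt{1-r^{-2}}\;x_{j+1}=0,\quad x_{j+2}=\dots=x_d=0\big\}.$$
Fix $0<\xi<1$, and take $m=\lfloor\xi\sqrt{2z\ln\Delta/(j\ln k)}\rfloor$ and $b=\lfloor k/(jm)\rfloor$. Then $m\to\infty$ and $\ln b\sim\ln k$. The left side of the second condition in (3.2) has logarithm $(\xi^2+o(1))\ln\Delta$, so the lemma applies eventually. Every coreset then has $b^{jm}$ points, and
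$$jm\ln b=(\xi+o(1))\sqrt{2jz\ln k\ln\Delta}.$$
Let $\xi\to1$. □
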